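# The Complexity of Data-Driven Risk-Averse Facility Location with Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Guan solve two-stage programs over Wasserstein balls by exact separation when the distance is the $\ell_1$-norm, and by a heuristic for more general distances. In this paper, we determine the computational cost of changing the distance in their facility location model with box support. For the $\ell_1$- and $\ell_\infty$-norms, the worst-case expected cost of a given decision is computable in polynomial time. For the $\ell_p$-norm with any fixed rational $1<p<\infty$, we show that computing it is NP-hard and that the location problem is $\Sigma_2^p$-hard. Moreover, as a function of continuous opening levels, this cost has no semidefinite representation of size polynomial in the numbers of facilities and sites. These bounds need only two uncertain demands and one historical sample. We then identify the optimal accuracy exponent. Under the strong exponential time hypothesis, the cost of a given decision cannot be found with relative error $\epsilon$ in time $\epsilon^{-1/2+\eta}$ times a polynomial in the input length, for any $\eta>0$. A randomized algorithm achieves $\epsilon^{-1/2-\eta}$ for arbitrary numbers of uncertain demands and samples. It rests on a new method that minimizes a submodular function $f:\{1,\dots,K\}^m\to\{-H,\dots,H\}$ in expected time $K^{1+\eta}\,\mathrm{poly}(m,\log H)$ for each fixed $\eta>0$.

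*Key words:* stochastic optimization; Wasserstein metric; facility location; computational complexity; submodular minimization

# 1 Introduction

A decision-maker who knows the random parameters of a two-stage program only through historical data can hedge against all distributions near the empirical one. Zhao and Guan [25] measure nearness by the Wasserstein metric and reformulate the resulting model as a two-stage robust problem. Solving it requires, for each sample, the maximization of the recourse cost minus a multiple of the distance to that sample. For a box support and the $\ell_1$-norm, their Lemma 1 leaves three candidate values per coordinate and yields an exact separation approach. They note that the $\ell_\infty$-norm is similar, and they offer a bilinear heuristic for other distances. Their first application is capacitated facility location, which was studied further in [20]. It is natural to ask whether exact separation extends to the Euclidean norm, at least for this structured application with few uncertain demands.

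Existing lower bounds do not answer this question. Hanasusanto and Kuhn [13] and Xie [23] prove NP-hardness for two-stage Wasserstein models with general recourse and a growing number of random parameters. Pardalos and Vavasis [19] and Matsui [18] show that a nonconvexity of fixed dimension can cause NP-hardness, but over general polyhedra. Networks are less well understood: Del Pia [6, Section 2.1.3] records as unknown the complexity of concave-cost flow with a fixed number of nonlinear arcs. The closest construction is that of Disser and Skutella [7], who simplify Zadeh's networks [24] and show that it is NP-hard to decide whether a parametric flow ever uses a given arc. Their counting network is our building block.

On the algorithmic side, transportation costs are supermodular in the demands [22], a property used for distributionally robust models in [17]. After discretization, separation becomes submodular minimization on a grid $\{1,\dots,K\}^m$. Monge array searching [1] solves this problem with a number of evaluations that is nearly linear in $K$ but exponential in $m$. The cutting-plane bound of [16] is polynomial in $m$ but quadratic in $K$. The first-order methods of [2, 3] depend polynomially on the inverse error. None of these bounds matches the lower bound proved below when $m$ is part of the input.

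In this paper, we fix a rational $p\in(1,\infty)$ and use the $\ell_p$-norm as the distance. Our contributions are the following.

1. With two uncertain demands and one sample, evaluating a location decision is NP-hard and choosing an optimal one is $\Sigma_2^p$-hard. The instances have many deterministic demands, and numbers are written in binary.

2. Without any complexity assumption, the worst-case expected cost, as a function of continuous opening levels, has no semidefinite representation of size polynomial in the numbers of facilities and sites.

3. The optimal exponent of $1/\epsilon$ for evaluating a decision with relative error $\epsilon$ is $1/2$, assuming the randomized strong exponential time hypothesis. The lower bound holds for two uncertain demands and the upper bound for arbitrarily many.

4. The tools give two further results. Minimum-cost flow with one concave quadratic arc is NP-hard, which answers the question recorded in [6]. Integer-valued submodular minimization on $\{1,\dots,K\}^m$ takes expected time $K^{1+\eta}$ times a polynomial in $m$ and the bit length, for each fixed $\eta>0$.

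Section 2 states the model and treats the polynomial cases. Section 3 constructs the hard instances, and Section 4 derives the lower bounds. Section 5 develops the matching algorithm. Section 6 concludes.

# 2 Data-Driven Risk-Averse Facility Location Framework

In this section, we state the model of [25, Section 6.1] and record its structure.

## 2.1 Model

Facility $i\in I$ has fixed cost $F_i$ and capacity $C_i$, and it ships to site $j$ at unit cost $T_{ij}$. There are $m$ sites with uncertain demands $\xi_1,\dots,\xi_m$, where $\xi\in\Omega=\{\xi:W^-\le\xi\le W^+\}$. The other demands are fixed. All data are nonnegative rationals. For $y\in[0,1]^I$, let
$$\mathcal Q(y,\xi)=\min_{x\ge0}\Big\{\sum_{i,j}T_{ij}x_{ij}:\ \sum_jx_{ij}\le C_iy_i\ \ \forall i,\quad \sum_ix_{ij}=d_j(\xi)\ \ \forall j\Big\}.$$
Given samples $\xi^1,\dots,\xi^N\in\Omega$ and a radius $\theta>0$, the worst-case expected cost over the Wasserstein ball is
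$$G(y)=\sup\Big\{\frac1N\sum_{s=1}^N\mathbb E\,\mathcal Q(y,\xi^s+\Delta_s):\ \frac1N\sum_{s=1}^N\mathbb E\|\Delta_s\|_p\le\theta\Big\},\tag{1}$$
where the $\Delta_s$ are random vectors with $\xi^s+\Delta_s\in\Omega$. The location problem is
$$\text{(DD-FL)}\qquad\min_{y\in\{0,1\}^I}\ F^\top y+G(y).$$
When evaluating $G(y)$, we assume that $\mathcal Q(y,W^+)<\infty$. The reformulation in [25, Proposition 2] (see also [10]) then gives
$$G(y)=\min_{\beta\ge0}\Big\{\theta\beta+\frac1N\sum_{s=1}^N\max_{\xi\in\Omega}\big\{\mathcal Q(y,\xi)-\beta\|\xi-\xi^s\|_p\big\}\Big\}.\tag{2}$$

We write $L$ for the input length. The strong exponential time hypothesis (SETH) [14] implies that, for every $\eta>0$, satisfiability of formulas in conjunctive normal form (CNF) with $n$ variables and $M$ clauses cannot be decided in time $2^{(1-\eta)n}\mathrm{poly}(n,M)$. Its randomized version covers bounded-error algorithms.

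## 2.2 Polynomial Cases

Let $\wedge$ and $\vee$ denote componentwise minimum and maximum. A function $f$ is *submodular* if $f(x\wedge x')+f(x\vee x')\le f(x)+f(x')$, and *supermodular* if $-f$ is submodular. The next proposition follows from standard arguments [12, 17, 22].

**Proposition 1.** *The function $\mathcal Q(y,\cdot)$ is convex, nondecreasing, and supermodular. For $p\in\{1,\infty\}$, $G(y)$ is computable in polynomial time, so the decision version of (DD-FL) is in NP.*

*Proof.* Monotonicity follows from $T\ge0$. By duality,
$$\mathcal Q(y,\xi)=\max\Big\{\sum_jd_j(\xi)v_j-\sum_iC_iy_iu_i:\ v_j-u_i\le T_{ij},\ u\ge0\Big\},$$
which is convex in $\xi$. The dual feasible set is closed under $\wedge$ and $\vee$, and the objective is jointly supermodular in $(\xi,u,v)$. Taking the meet and join of two optimal solutions proves supermodularity.

In (2), we may assume $\xi\ge\xi^s$. For $p=1$, convexity restricts each $\xi_i$ to $\{\xi_i^s,W_i^+\}$, so we maximize a supermodular set function. For $p=\infty$, it suffices to check the points $W^+\wedge(\xi^s+r\mathbf 1)$ with $r=0$ or $r=W_i^+-\xi_i^s$. In both cases, (2) is a linear program with polynomial-time separation [12]. □

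From now on, $p\in(1,\infty)$ is a fixed rational and $q=p/(p-1)$.

# 3 Hard Instances and Worst-Case Distribution

In this section, we construct a recourse function with exponentially many pieces. Each piece corresponds to a point very near the unit circle of the dual norm, and its distance from that circle records the number of clauses that one assignment violates.

## 3.1 Counting Networks

A *network* is an acyclic digraph with a source, a sink, and nonnegative arc capacities and costs. No arc enters the source or leaves the sink. Let $\mathrm{cost}(t)$ be the least cost of a flow of value $t$. The *profit function* is $\Pi(v)=\max_t\{vt-\mathrm{cost}(t)\}$, and by convexity
$$\mathrm{cost}(t)=\max_v\{vt-\Pi(v)\}\tag{3}$$
for feasible $t$. Profit functions add under parallel composition and scale with the capacities. The network in the next lemma is that of [7, 24].

**Lemma 1.** *Let $w_0,\dots,w_r\ge0$ satisfy $w_l\ge w_1+\dots+w_{l-1}$ for $l\ge1$. Then $\sum_{z\in\{0,1\}^r}(v-w_0-\sum_{l\ge1}w_lz_l)_+$ is the profit function of a network with $O(r+1)$ arcs.*

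*Proof.* An arc in series accounts for $w_0$, so let $w_0=0$. For $r=0$, take one arc of capacity one and cost zero.

Suppose that the network for $r-1$ has terminals $s',t'$ and profit function $\Pi'$. Its maximum flow is $u=2^{r-1}$. Put $\bar w=w_1+\dots+w_r$. Add new terminals $s'',t''$, arcs $s''s'$ and $t't''$ of cost zero, and arcs $s''t'$ and $s't''$ of cost $\bar w/2$, all of capacity $u$. If the old network carries $t$ units, each of the last two arcs can carry $u-t$ units. Hence
$$\Pi(v)=\begin{cases}\Pi'(v),&v\le\bar w/2,\\ u(2v-\bar w)+\Pi'(\bar w-v),&v\ge\bar w/2.\end{cases}$$
Each subset sum $e$ of $w_1,\dots,w_{r-1}$ is at most $\bar w/2$. Both cases therefore equal $\sum_e[(v-e)_++(v-\bar w+e)_+]$. The numbers $\bar w-e$ are the subset sums that use $w_r$. □

We identify $z\in\{0,1\}^n$ with the integer $k=\sum_i2^{i-1}z_i$. A *subcube* is obtained by fixing some bits. The complement of a subcube with $r$ fixed bits is a disjoint union of $r$ subcubes. Let $v_k=v_0+kh$, where $v_0\ge h>0$. By Lemma 1, for every subcube $S$ and shift $s\in\{-1,0,1\}$, the function
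$$\sum_{k\in S}(v-v_{k+s})_+\tag{4}$$
is the profit function of a network with $O(n)$ arcs. We also use
$$\tau_k(v)=(v-v_{k-1})_+-2(v-v_k)_++(v-v_{k+1})_+,$$
which equals $h$ at $v_k$ and vanishes outside $(v_{k-1},v_{k+1})$.

## 3.2 Facility Location Representation

We use the classical reduction from flows to transportation problems. Each node other than the source becomes a site. The sink has demand $t$, and every other site has demand equal to the total capacity of its outgoing arcs.

Each arc $e$ of capacity $u_e$ gives two facilities of capacity $u_e$. The *main* facility ships to the head of $e$ at the cost of $e$, and to the tail at cost zero. Its *twin* ships only to the tail, at cost zero. Shipments to the source are omitted. Every other facility–site pair is *forbidden*: it receives a cost $T^\infty$ exceeding the largest allowed cost times one plus the number of facilities and sites.

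**Lemma 2.** *Open the main facility of each arc $e$ to level $\lambda_e\in[0,1]$ and its twin to level $1-\lambda_e$. If the network with capacities $\lambda_eu_e$ has a flow of value $t$, then the transportation cost equals $\mathrm{cost}(t)$ in that network.*

*Proof.* Given a flow, ship the flow on $e$ to its head and the remaining capacity of both facilities to its tail. This meets all demands at the same cost.

Conversely, take shipments on allowed pairs and regard those to heads as arc flows. The demand equations imply that inflow is at least outflow at every inner node. Deleting the paths that end at inner nodes leaves a flow of value $t$ and no greater cost.

Finally, add a dummy site for unused capacity. If an optimal solution used a forbidden pair, its difference from an allowed solution would contain a cycle that decreases that pair and increases no forbidden pair. This cycle has negative cost, a contradiction. □

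## 3.3 Encoding

Given subcubes $S_1,\dots,S_M\subseteq\{0,1\}^n$ and $c\in[0,1]^M$, put $V_c(z)=\sum_lc_l\mathbf 1_{S_l}(z)$.

**Proposition 2.** *Fix an integer $D\ge2$. There are positive constants $\delta_0,C,\kappa$, depending only on $p$ and $D$, with the following property. Given the subcubes and rationals $\delta\in(0,\delta_0]$ and $\theta\in(0,1]$, one can construct in polynomial time an instance with $\Omega=[0,1]^2$ and the single sample $0$, together with an injective affine map $y:[0,1]^M\to[0,1]^I$, such that*
$$\Big|\frac{G(y(c))}{\theta}-1+\nu\min_zV_c(z)\Big|\le\omega\nu\quad\text{for all }c\in[0,1]^M,\tag{5}$$
*where*
$$\nu=\frac{\kappa\delta^2}{4^nM},\qquad\omega=CM(\delta+4^n\delta^{D-1}).$$
*The map $y$ takes binary vectors to binary vectors, and $\mathcal Q(y(c),0)=0$. If each subcube fixes at most $r\ge1$ bits, there are $O(n^{D-1}+nMr)$ facilities and sites.*

*Proof.* Implicit constants depend only on $p$ and $D$. The function $\phi(v)=(1-v^q)^{1/q}$ satisfies $\phi(\frac12)>\frac12$, $\phi'(\frac12)<0$, and $\phi''(\frac12)<0$. Fix a rational $a>0$ with $4a\le-\phi''(\frac12)$. Let $P$ be the degree-$D$ Taylor polynomial of $\phi$ at $\frac12$, with each coefficient replaced by a rational within $\delta^{D+1}$ of it. The coefficients are fixed algebraic numbers, so this takes polynomial time.

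Put $K=2^n$, $h=\delta/K$, and $V_c(-1)=V_c(K)=M$. For $-1\le k\le K$, define
$$v_k=\tfrac12+kh,\qquad u_k=P(v_k)-\frac{ah^2}{M}V_c(k).$$
For small $\delta$, we have $0<v_k<u_k$. The number $u_{-1}$ does not depend on $c$.

We first construct a network with $\Pi(v_k)=u_{-1}-u_k$. Using the values $u_k$ for $c=0$, set
$$\mu_{-1}=\frac{u_{-1}-u_0}{h},\qquad\mu_k=\frac{2u_k-u_{k-1}-u_{k+1}}h\quad(0\le k<K),\qquad\mu_K=1.$$
For general $c$, the function
$$\Pi(v)=\sum_{k=-1}^K\mu_k(v-v_k)_++\frac{ah}M\sum_lc_l\sum_{k\in S_l}\tau_k(v)$$
has the required values. Write it as $\Pi=\Pi_0+\sum_l[c_lA_l+(1-c_l)B_l]$, where
$$A_l=\frac{ah}M\sum_{k\in S_l}\big[(v-v_{k-1})_++(v-v_{k+1})_+\big],\qquad B_l=\frac{2ah}M\sum_{k\in S_l}(v-v_k)_+,$$
and $\Pi_0=\sum_k\mu_k(v-v_k)_+-\sum_lB_l$. By (4), $A_l$ and $B_l$ are profit functions.

We claim that $\Pi_0$ is one as well. Its two end coefficients are $\mu_{-1}=-\phi'(\frac12)+O(\delta)>0$ and $\mu_K=1$, and each needs one arc. For $0\le k<K$, its coefficient is $h$ times
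$$P_2(kh)+a\mathbf 1_{\{0\}}(k)+a\mathbf 1_{\{K-1\}}(k)-\frac{2a}M\sum_l\mathbf 1_{S_l}(k),\tag{6}$$
where
$$P_2(s)=h^{-2}\big[2P(\tfrac12+s)-P(\tfrac12+s-h)-P(\tfrac12+s+h)\big].$$
This polynomial has degree at most $D-2$ and bounded coefficients, and $P_2(0)\ge4a-O(\delta)$.

Substitute $kh=\delta\sum_i2^{i-1-n}z_i$. Every monomial in the bits is the indicator of a subcube. Thus $P_2(kh)-P_2(0)$ is a combination of $O(n^{D-2})$ such indicators, with total absolute weight $O(\delta)$. The negative weights in (6) then sum in absolute value to at most $2a+O(\delta)<P_2(0)$. Replace each negative term $-b\mathbf 1_S$ by $b\mathbf 1_{S^c}-b$ and split $S^c$ into subcubes. This expresses (6) as a nonnegative combination of subcube indicators, which proves the claim.

Now place these networks in parallel and apply Lemma 2 with sink demand $\xi_2$. Use level $c_l$ on the arcs of $A_l$, level $1-c_l$ on those of $B_l$, and level one elsewhere. Add a site with demand $\xi_1$, served by its own open facility of capacity one at unit cost $u_{-1}$. This defines $y(c)$ and gives the stated size. By (3),
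$$\mathcal Q(y(c),\xi)=\max_k\{u_{-1}\xi_1+v_k\xi_2-(u_{-1}-u_k)\}\le\max_k\{u_k\xi_1+v_k\xi_2\}.$$
The inequality uses $u_{-1}-u_k=\Pi(v_k)\ge0$ and $\xi_1\le1$. It is an equality when $\xi_1=1$.

Let $\Lambda=\max_k\|(u_k,v_k)\|_q$. Hölder's inequality gives $\mathcal Q(y(c),\xi)\le\Lambda\|\xi\|_p$. For a maximizing $k$, equality holds at
$$\xi^*=\big(1,(v_k/u_k)^{q-1}\big)\in\Omega.$$
Since $\|\xi^*\|_p\ge\theta$, a worst-case distribution moves mass $\theta/\|\xi^*\|_p$ from $0$ to $\xi^*$. Hence $G(y(c))=\theta\Lambda$.

Finally, $\|(\phi(v_k),v_k)\|_q=1$ and $u_k-\phi(v_k)=-ah^2V_c(k)/M+O(\delta^{D+1})$. Near these points, the derivative of $\|(u,v)\|_q$ in $u$ is $\phi(\frac12)^{q-1}+O(\delta)$. With $\kappa=a\phi(\frac12)^{q-1}$, we obtain
$$\|(u_k,v_k)\|_q=1-\nu V_c(k)+O(\delta h^2+\delta^{D+1}).$$
The two end indices do not affect the minimum of $V_c$, so (5) follows. □

Repeating the sample does not change the Wasserstein ball. The construction thus applies for every sample size and every rational radius in $(0,1]$.

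# 4 Complexity Analysis

In this section, we derive three lower bounds from Proposition 2, taking $\theta=1$. The constant $\kappa$ is algebraic, so $\nu$ can be approximated as accurately as the reductions require.

## 4.1 Evaluating a Decision

**Theorem 1.** *Computing $G(y)$ for binary $y$ to a relative error $\epsilon$, given in binary, is NP-hard even when $m=2$ and $N=1$. Under SETH, it cannot be done in time $\epsilon^{-1/2+\eta}L^{O(1)}$ for any $\eta>0$. Under randomized SETH, the same holds for bounded-error algorithms.*

*Proof.* Given a CNF formula, let $S_l$ be the subcube that violates clause $l$, and take $c=\mathbf 1$. Choose a power of two $\delta=\Theta(4^{-n/(D-1)}/M)$ small enough that $\omega\le1/4$.

By (5), $G(y(c))\ge1-\nu/4$ if the formula is satisfiable, and $G(y(c))\le1-3\nu/4$ otherwise. A relative error $\epsilon=\Theta(\nu)$ distinguishes these cases, and
$$1/\epsilon=O\big(M^3\,4^{nD/(D-1)}\big).$$
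This proves NP-hardness. For $\eta<1/2$, the stated running time would decide satisfiability in time $2^{(1-2\eta)nD/(D-1)}\mathrm{poly}(n,M)$. For a large fixed $D$, this contradicts SETH. □

## 4.2 Choosing a Decision

**Theorem 2.** *Deciding whether the optimal value of (DD-FL) is at most a given rational is $\Sigma_2^p$-hard, even when $m=2$ and $N=1$.*

*Proof.* It is $\Sigma_2^p$-hard to decide whether some assignment $b\in\{0,1\}^r$ to the first $r$ variables of a CNF formula leaves it unsatisfiable. Use the clause subcubes with weight one. Add the subcubes $S_{i,e}=\{z:z_i\ne e\}$ for $i\le r$ and $e\in\{0,1\}$. Associate with $b$ the weights $c_{i,b_i}=1$ and $c_{i,1-b_i}=0$. Then $\min_zV_c(z)\ge1$ if $b$ leaves the formula unsatisfiable, and the minimum is zero otherwise. Take $D=2$ and $\omega\le1/4$.

For each $(i,e)$, place the networks $A_{i,e}$ and $B_{i,1-e}$ in parallel behind a new source arc of cost zero and nonbinding capacity. Call its main facility a *switch*. Omit all twins. Because the source has no site, closing a switch simply deletes its arc. For each $i$, add a site of demand one whose only allowed suppliers are the two switches, at cost zero, and increase their capacities by one. Switches have fixed cost $3$, other facilities have fixed cost zero, and $T^\infty\ge3r+3$.

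We may assume that all free facilities are open. Opening exactly the switches $(i,b_i)$ costs $3r+G(y(c))<3r+3$. Any other choice either closes both switches of some pair or opens at least $r+1$ switches, so it costs at least $3r+3$. By (5), the optimal value is at most $3r+1-3\nu/4$ for a yes-instance and at least $3r+1-\nu/4$ for a no-instance. □

Consequently, unless the polynomial hierarchy collapses, (DD-FL) cannot be transformed in polynomial time into a mixed-integer linear program.

## 4.3 Convex Reformulations

A *semidefinite representation of size $k$* expresses a set as a linear image of an affine slice of the cone of $k\times k$ positive semidefinite matrices. The *psd rank* of a nonnegative matrix is the least $k$ for which its entries can be written as $\operatorname{tr}(X_iY_j)$ with such matrices $X_i,Y_j$. We use three published facts.

- If a set with a representation of size $k$ contains given points and satisfies given linear inequalities, then their slack matrix has psd rank at most $k$ [8, Theorem 3.3].
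- The matrices of given dimensions with psd rank at most $k$ form a closed set [8, Theorem 2.12].
- The slack matrix of the correlation polytope $\operatorname{conv}\{zz^\top:z\in\{0,1\}^n\}$ has psd rank $2^{\Omega(n^{2/13})}$ [15, Theorem 1.1].

**Theorem 3.** *For every $n\ge2$, there is an instance with $m=2$, $N=1$, and $O(n^3)$ facilities and sites for which every semidefinite representation of $\{(y,t):y\in[0,1]^I,\ G(y)\le t\}$ has size $2^{\Omega(n^{2/13})}$.*

*Proof.* Use $D=2$ and all subcubes that fix two bits. Their indicators span the quadratic functions on $\{0,1\}^n$ and have a constant sum. Hence, for each facet of the correlation polytope, we can choose $c\in[0,1]^M$ such that $V_c-\min V_c$ is a positive multiple of its slack.

Suppose that the epigraph has a representation of size at most $k$ along a sequence $\delta\to0$. Then
$$\{(c,s):c\in[0,1]^M,\ G(y(c))\le1-\nu s\}$$
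has one of size at most $k+1$, because it is an affine image of a slice of the epigraph. By (5), this set contains the points $(c,\min V_c-\omega)$ and satisfies $s\le V_c(z)+\omega$ for every $z$. The matrix with entries $V_c(z)-\min V_c+2\omega$ therefore has psd rank at most $k+1$.

Letting $\delta\to0$ gives $k+1\ge2^{\Omega(n^{2/13})}$. Thus every sufficiently small rational $\delta$ yields the required instance. □

This limiting argument bounds the numbers of facilities and sites, but not the bit length of the data.

## 4.4 Flows with One Concave Arc

**Proposition 3.** *Capacitated minimum-cost flow is NP-hard when one arc has a nonnegative, nondecreasing, concave quadratic cost and all other arcs have nonnegative linear costs.*

*Proof.* Take a CNF formula with $M$ clauses that does not involve the lowest bit. Let $V(k)$ count the violated clauses, and put $K=2^n$ and $v_k=k+1$. Consider
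$$\Pi(v)=\sum_{k=-1}^K(v-v_k)_++\frac1{2M}\sum_{k=0}^{K-1}(M-V(k))\tau_k(v).$$
After expanding $\tau_k$, the unshifted terms with $0\le k<K$ have weights $V(k)/M$, and the shifted terms have weights $(M-V(k))/(2M)$. By (4), $\Pi$ is the profit function of a network of polynomial size.

The first sum is at most $\frac12(v+\frac12)^2$. On $[v_{-1},v_K]$, equality holds exactly at the half-integers. The second term is at most $\frac12$, and it equals $\frac12$ at a half-integer exactly when both neighboring grid points encode satisfying assignments. Hence
$$\max_v\big\{\Pi(v)-\tfrac12(v+\tfrac12)^2\big\}=\max_t\big\{\tfrac12(t^2-t)-\mathrm{cost}(t)\big\}\le\tfrac12,$$
with equality to $\frac12$ exactly when the formula is satisfiable.

Let $U$ be the maximum flow value. Add in series an arc of capacity $U$ and cost $(U+\frac12)t-\frac12t^2$. Add a bypass arc of capacity $U$ and unit cost $U$, and require a total flow of $U$. The optimal cost is at most $U^2-\frac12$ exactly when the formula is satisfiable. □

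# 5 Solution Approaches

In this section, we match Theorem 1 for any number of uncertain demands. About $\epsilon^{-1/2}$ grid values per demand suffice, so the main task is submodular minimization in time almost linear in the side length of the grid.

Let $f$ be an integer-valued submodular function on a product of $m\ge2$ chains, each with at most $K$ elements, and let $|f|\le H$, where $H\ge2$. Each evaluation of $f$ counts as one step. We alternate approximate minimization with restriction to a smaller sublattice. Graur, Jiang, and Sidford [11] use a related combination of first-order steps and learned precedence constraints for set functions with sparse minimizers. Here no sparsity is available, and we instead construct features in which the subgradients have small coefficients.

## 5.1 Sublattices

A *sublattice* $\mathcal L$ is a nonempty set closed under $\wedge$ and $\vee$. The values taken by coordinate $i$ on $\mathcal L$ are its *labels*. Let $\sigma$ be the total number of labels. Let $J_i(a)$ and $U_i(a)$ be the least and greatest points of $\mathcal L$ with $x_i=a$. Both are nondecreasing in $a$.

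A vector of labels belongs to $\mathcal L$ exactly when $x\ge J_i(x_i)$ for all $i$, since then $x=\bigvee_iJ_i(x_i)$. We store $\mathcal L$ by the table $J$, from which $U$ is obtained by binary search. An interval $[\underline x,\bar x]$ of $\mathcal L$ has the table $J_i(a)\vee\underline x$ for $\underline x_i\le a\le\bar x_i$.

The sublattice generated by a set $Y$ has the table $J_i(a)=\bigwedge\{z\in Y:z_i\ge a\}$, which can be computed by sorting. Any meet is attained by at most $m$ of its terms. Each generated point is therefore a join of $m$ meets of at most $m$ points of $Y$.

Represent $x$ by the threshold variables $\Phi(i,a)=\mathbf 1[x_i\ge a]$. The convex hull $\mathcal P$ of these vectors is described by
$$1=\Phi(i,\min)\ge\dots\ge\Phi(i,\max)\ge0,\qquad\Phi(i,a)\le\Phi\big(j,J_i(a)_j\big).\tag{7}$$
Indeed, thresholding a solution of (7) at a uniform random level gives a distribution on a chain of $\mathcal L$ with mean $\Phi$. Extend this chain to a maximal chain $\mathcal C$ by breaking ties in topological order, after contracting variables that (7) forces to be equal. The chain $\mathcal C$ uses every label.

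The greedy theorem for submodular functions on distributive lattices [9] gives an affine function $w$ of the threshold variables such that
$$w=f\ \text{ on }\mathcal C,\qquad w\le f\ \text{ on }\mathcal L.\tag{8}$$
Its coefficients are the increments of $f$ along $\mathcal C$. These operations take time $\sigma\,\mathrm{poly}(m,\log\sigma,\log H)$.

## 5.2 Approximate Minimization

**Proposition 4.** *Fix $\eta>0$. Given $\mathcal L$, a positive bound $R\ge\max_{\mathcal L}f-\min_{\mathcal L}f$, and $\gamma\in(0,1)$, one can find $x\in\mathcal L$ with $f(x)\le\min_{\mathcal L}f+\gamma R$ in expected time $\sigma^{1+\eta}\mathrm{poly}(m,1/\gamma,\log H)$.*

*Proof.* We proceed in five steps.

*Step 1: Features.* Fix a pair $i<j$. Labels $a$ of $i$ and $b$ of $j$ are *partners* if some $x\in\mathcal L$ has $(x_i,x_j)=(a,b)$. The partners of $b$ form an interval of labels: a point with an intermediate label can be joined with $J_j(b)$ and then met with $U_j(b)$. The least partner $\ell(b)=J_j(b)_i$ is nondecreasing in $b$.

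Define *marks* $a_0<a_1<\cdots$ among the labels of $i$. Start at the least label. Let $a_{t+1}$ be the greatest label that shares a partner with $a_t$, or the next label if no greater one does. Stop at the greatest label. Call the segment $[a_t,a_{t+1}]$ *proper* if its ends share a partner $b_t$. Any segment containing two labels with a common partner is proper.

If a partner interval contains $a_t$, it does not extend beyond $a_{t+1}$. Hence it contains at most two marks and, unless it is a singleton, is covered by at most two adjacent proper segments.

Our *features* are all label indicators $\mathbf 1[x_i=a]$ and, for each pair $i<j$, the functions
$$\chi_t(x)=\mathbf 1[x_i\ge a_t]-\mathbf 1[\ell(x_j)\ge a_t]\in\{0,1\}.$$
There are $O(m\sigma)$ features. Each is a difference of two threshold variables or constants. At most $m+2\binom m2=m^2$ of them are nonzero at any point of $\mathcal L$.

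*Step 2: Perturbing a query.* For each proper segment, call $J_i(a_t)\vee J_j(b_t)$ and $J_i(a_{t+1})\vee J_j(b_t)$ its *anchors*. Their $(i,j)$-coordinates are $(a_t,b_t)$ and $(a_{t+1},b_t)$.

Define a substochastic kernel $\mathsf P$ as follows. From $x$, choose a pair $i<j$ uniformly. If $a_t<x_i<a_{t+1}$, move to one of the two anchors of that segment with equal probabilities. If $x_i$ is a mark, discard the mass.

Given $\Phi\in\mathcal P$, let $\pi$ be its chain distribution. Put $\alpha=\gamma/8$ and $\pi_0=(1-\alpha)\pi+\alpha\upsilon$, where $\upsilon$ is uniform on the set consisting of all anchors and the least point of $\mathcal L$. Choose $r=O(\log(m\sigma))$ so that $\alpha^r$ is at most the mass of an atom of $\upsilon$. Let $\pi'$ be the probability distribution proportional to $\sum_{s=0}^r\alpha^s\pi_0\mathsf P^s$.

The normalizing constant is at most $1/(1-\alpha)$, so $\pi'\ge(1-2\alpha)\pi$. Also, $\alpha^{r+1}\pi_0\mathsf P^{r+1}\le\pi_0$, so $\pi'\ge\alpha\pi'\mathsf P$. Each anchor $z$ of $[a_t,a_{t+1}]$ thus has positive mass, and
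$$\pi'(z)\ge\frac{\alpha}{m^2}\,\pi'(a_t<x_i<a_{t+1}).\tag{9}$$

Apply (8) to the mean of $\pi'$. Let $\bar f$ be $R$ plus the value of $f$ at the least point of $\mathcal L$, and put $g=\bar f-w$. Then $g\ge\bar f-f\ge0$ on $\mathcal L$, and $g=\bar f-f\le2R$ on $\mathcal C$. Some distribution on $\mathcal C$ has the same marginals as $\pi'$, so
$$\bar f-\min_{\mathcal C}f\ \ge\ \mathbb E_{\pi'}g\ \ge\ (1-2\alpha)g(\Phi).\tag{10}$$

*Step 3: Bounding the coefficients.* We claim that $g$ is a linear combination of the features with coefficients of absolute value at most $A=O(m^3R/\gamma)$. The algorithm does not need to compute this representation.

Each inequality in (7) involves at most two coordinates. Farkas' lemma therefore gives $g=\sum_{i<j}g^{ij}$, where each $g^{ij}(x)=u(x_i)+u'(x_j)$ is nonnegative on $\mathcal L$. In particular, $g^{ij}\le2R$ on $\mathcal C$. Fix a pair. If $(a,b)$ occurs on $\mathcal C$, then
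$$u(a')\ge u(a)-2R\quad\text{for every partner }a'\text{ of }b.\tag{11}$$

Take $a$ in a proper segment $[a_t,a_{t+1}]$. Let $b$ be the greatest label occurring with $a$ on $\mathcal C$, and let $a^+$ be the greatest partner of $b$. Then (11) holds for all $a'\in[a,a^+]$.

Suppose that $a^+<a_{t+1}$. Then $b<b_t$, since otherwise the join of $(a,b)$ and $(a_{t+1},b_t)$ would make $a_{t+1}$ a partner of $b$. On $\mathcal L$, the condition $x_j\le b$ implies $x_i\le a^+$. The lower anchor $z$ satisfies $z_i\le a^+$ but not $z_j\le b$. Consequently,
$$\pi'(x_i\le a^+)\ge\pi'(x_j\le b)+\pi'(z)\ge\pi'(x_i\le a)+\pi'(z).$$
The last inequality depends only on marginals, and it holds because $x_i\le a$ implies $x_j\le b$ on $\mathcal C$.

By (9), we can replace $a$ by $a^+$ at most $m^2/\alpha$ times while staying below $a_{t+1}$. Iterating (11) gives
$$u(a')\ge u(a)-E,\qquad E=2R(m^2/\alpha+1),$$
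for all $a\le a'$ in the segment. Reversing the order and using the upper anchor gives the same bound for $a'\le a$. Thus $u$ varies by at most $E$ on each proper segment, and by at most $2E$ on each partner interval.

Let $\rho(a)=u(a)-u(a_t)$, where $a_t$ is the greatest mark not exceeding $a$. Then $|\rho|\le E$, and
$$g^{ij}(x)=\big[u(\ell(x_j))+u'(x_j)\big]-\rho(\ell(x_j))+\rho(x_i)+\sum_{t\ge1}\big(u(a_t)-u(a_{t-1})\big)\chi_t(x).$$
The bracket lies in $[0,2R+2E]$, because every label of $j$ occurs on $\mathcal C$. If $\chi_t$ is not identically zero, then $a_t$ and the preceding label share a partner. The segment $[a_{t-1},a_t]$ is then proper, so the coefficient of $\chi_t$ is at most $E$ in absolute value. Summing over pairs proves the claim.

*Step 4: Iteration.* Let $\zeta(\Phi)$ be the feature vector, and put $\psi(\zeta)=\sum_e\zeta_e\ln\zeta_e$. On $\zeta(\mathcal P)$, we have $\|\zeta\|_1\le m^2$. Hence $\psi$ is $m^{-2}$-strongly convex for the $\ell_1$-norm and has range $O(m^2\log(m\sigma))$.

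For $t=1,\dots,T$, choose $\Phi_t\in\mathcal P$ to maximize
$$\frac1{A\sqrt T}\sum_{s<t}g_s(\Phi)-\psi(\zeta(\Phi))\tag{12}$$
within additive error $1/T$. Apply Step 2 to $\Phi_t$ to obtain $g_t$ and $\mathcal C_t$.

We use the regret bound for follow-the-regularized-leader [21, Theorem 2.11]. With step size $\lambda$, $A$-Lipschitz linear gains, and a $\mu$-strongly convex regularizer of range $\Psi$, exact maximizers have total regret at most $\Psi/\lambda+\lambda TA^2/\mu$. By strong convexity, our approximate maximizers differ from the exact ones by at most $m\sqrt{2/T}$ in the $\ell_1$-norm of the features. For a minimizer $x^*$ on $\mathcal L$, it follows that
$$\frac1T\sum_tg_t(\Phi_t)\ge\frac1T\sum_tg_t(x^*)-O\Big(\frac{Am^2\log(m\sigma)}{\sqrt T}\Big)\ge\bar f-f(x^*)-\frac{\gamma R}2$$
for a suitable $T=\mathrm{poly}(m,1/\gamma,\log\sigma)$. Since $\bar f-f(x^*)\le2R$, inequality (10) shows that some $\mathcal C_t$ contains a point of value at most $f(x^*)+\gamma R/2+4\alpha R=f(x^*)+\gamma R$. We return the best point found.

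*Step 5: Solving (12).* Let $n_f$ be the number of features. In the identity $\zeta\ln\zeta=\sup_s(s\zeta-e^{s-1})$, restrict $s$ to multiples of $\varepsilon'$ in $[-\ln(n_f/\varepsilon'),2]$. The error is $O(\varepsilon'(\zeta+1/n_f))$ per feature, and hence $O(\varepsilon'm^2)$ in total. Take $\varepsilon'$ to be a small multiple of $1/(Tm^2)$. Round the breakpoints and the linear coefficients of (12) to a sufficiently fine common grid of spacing $1/\mathrm{poly}(\sigma,m,1/\gamma)$. These coefficients are polynomially bounded, because the increments in (8) have absolute value at most $R$.

The constraints (7) are unchanged. They are difference constraints, and every nonlinear term is now a convex piecewise linear function of a difference. The problem is therefore the dual of a minimum-cost flow problem with $\sigma\,\mathrm{poly}(m,1/\gamma,\log\sigma)$ arcs and, after scaling, polynomially bounded integer data.

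Such a flow problem with $n_a$ arcs can be solved in time $n_a^{1+o(1)}$ [5]. Optimal potentials are shortest-path distances in the residual network, which can be found in nearly linear expected time even with negative integer lengths [4]. This gives the stated running time. □

## 5.3 Exact Minimization

**Theorem 4.** *For each fixed $\eta>0$, an integer-valued submodular function with $|f|\le H$ on a product of $m$ chains of at most $K$ elements can be minimized exactly in expected time $K^{1+\eta}\mathrm{poly}(m,\log H)$. The degree of the polynomial depends on $\eta$.*

*Proof.* The case $m=1$ is enumeration. Otherwise, fix a minimizer $x^*$ and define the *excess* $e(x)=f(x)-f(x^*)$. Since $e$ is nonnegative and submodular, the excess of a meet or join is at most the sum of the excesses.

Suppose that $x^*\in\mathcal L$ and $e\le R$ on $\mathcal L$. We construct a sublattice that contains $x^*$ and on which $e\le R/2$. Starting with $R=2H$ and repeating until $R<1$ proves the theorem.

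Put $d=\lceil1/\eta\rceil$, $B=\lceil K^{1/d}\rceil$, and $\gamma=1/(2m^2(4m)^d)$. Proposition 4 gives a value $\hat f\in[f(x^*),f(x^*)+\gamma R]$. Set $e_0=0$ and $e_{s+1}=2m(e_s+\gamma R)$, so that $e_d\le R/(2m^2)$.

Fix an ordered pair $(i,j)$, allowing $i=j$, and number the labels of $i$ from zero. After round $s=1,\dots,d$, we store a nondecreasing family of points $z^a\in\mathcal L$, indexed by some multiples $a$ of $B^{d-s}$, such that:

(a) every stored point satisfies $z_i^a\ge a$ and $e(z^a)\le e_s$;

(b) every such multiple $a\le x_i^*$ has a stored point, and that point satisfies $z_j^a\le x_j^*$.

In round $s+1$, consider each label $a$ divisible by $B^{d-s-1}$. If $s=0$, let $[\underline x,\bar x]=\mathcal L$. Otherwise, round $a$ down to a multiple of $B^{d-s}$, and skip $a$ if that index has no stored point. Let $\underline x$ be that point. Let $\bar x$ be the next stored point, or the greatest point of $\mathcal L$ if there is none.

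To *test* a label $b$ of $j$, apply Proposition 4 to the interval
$$\{x\in\mathcal L:\ \underline x\le x\le\bar x,\ x_i\ge a,\ x_j\le b\}.$$
The test succeeds if the interval is nonempty and the returned value is at most $\hat f+2e_s+\gamma R$. Skip $a$ if the greatest label fails. Otherwise, binary search finds a successful label that is the least label or whose predecessor failed. Let $\tilde z^a$ be the point returned for it. Its excess is at most $2e_s+2\gamma R$.

Suppose that $a\le x_i^*$. The point $z=(x^*\vee\underline x)\wedge\bar x$ satisfies $z_i\ge a$, $z_j\le x_j^*$, and $e(z)\le2e_s$. Here an endpoint equal to the corresponding extreme of $\mathcal L$ has no effect and contributes no excess. Every test with $b\ge z_j$ therefore succeeds, and $\tilde z_j^a\le x_j^*$.

At the end of the round, store $z^a=\bigwedge_{a'\ge a}\tilde z^{a'}$, using only the indices that were not skipped. These points are nondecreasing. Each is a meet of at most $m$ of the $\tilde z^{a'}$, so (a) and (b) hold for $s+1$.

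Let $Y$ contain the final points for all ordered pairs. By (a) and (b), for every $(i,j)$ there is $z^{ij}\in Y$ with $z_i^{ij}\ge x_i^*$ and $z_j^{ij}\le x_j^*$. Hence
$$x^*=\bigvee_i\bigwedge_jz^{ij}$$
belongs to the sublattice generated by $Y$. By Section 5.1, every point of this sublattice has excess at most $m^2e_d\le R/2$.

In one round, the intervals $[\underline x,\bar x]$ are consecutive along a chain, so together they have $O(mK)$ labels. Each is used for $O(B\log K)$ tests. The total expected time is $K^{1+2\eta}\mathrm{poly}(m,\log K,\log H)$. Replacing $\eta$ by $\eta/3$ completes the proof. □

## 5.4 Separation for the $\ell_p$-Norm

Let $\Gamma(\theta)=G(y)-\frac1N\sum_s\mathcal Q(y,\xi^s)$ be the gap between the risk-averse and empirical costs of $y$. A relative approximation of $\Gamma$ also gives one of $G(y)$. The two quantities coincide in the instances of Theorem 1.

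**Theorem 5.** *Fix a rational $p\in(1,\infty)$ and $\eta>0$. For arbitrary $m$ and $N$, and a given $y$ with $\mathcal Q(y,W^+)<\infty$, both $\Gamma(\theta)$ and $G(y)$ can be computed with relative error $\epsilon\in(0,\frac12)$ in expected time $\epsilon^{-1/2-\eta}L^{O(1)}$.*

*Proof.* If $\mathcal Q(y,\xi^s)=\mathcal Q(y,W^+)$ for all $s$, then $\Gamma=0$. Otherwise, moving part of one sample to $W^+$ shows that $\Gamma\ge2^{-\mathrm{poly}(L)}$.

Consider a sample $\xi^s\ne W^+$. Put $w=W^+-\xi^s$, and let $w_{\min}$ be its least positive entry. By monotonicity, we may assume $0\le\Delta\le w$ in (1). Replace a nonzero $\Delta$ by $r\Delta$ with probability $1/r$ and by zero otherwise, where $r\ge1$ is maximal subject to $r\Delta\le w$. This preserves the expected norm and, by convexity, does not decrease the expected cost. We may thus assume that $\|\Delta\|_p\ge w_{\min}$ whenever $\Delta\ne0$.

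For each coordinate with $w_i>0$, choose a grid in $[0,w_i]$ that contains both endpoints. Its least positive element is at most $\epsilon w_{\min}/m$, and consecutive positive elements have ratio at most $1+\sqrt\epsilon$. Binary floating-point numbers give such grids with at most
$$K=\epsilon^{-1/2}\,\mathrm{poly}(L,\log(1/\epsilon))$$
elements of polynomial bit length.

Round each coordinate of $\Delta$ randomly to its grid neighbors, preserving its mean, and call the result $\Delta'$. The expected cost does not decrease. Coordinates below the least positive grid element contribute at most $\epsilon w_{\min}$ to the norm. For the others, the relative change has mean zero and magnitude at most $\sqrt\epsilon$, so $\mathbb E(\Delta_i')^p\le(1+O(\epsilon))\Delta_i^p$. Jensen's inequality gives
$$\mathbb E\|\Delta'\|_p\le(1+O(\epsilon))\|\Delta\|_p.$$
Mixing with $\Delta=0$ restores the budget. The gap $\Gamma'$ of the problem restricted to the grids therefore satisfies $\Gamma/(1+O(\epsilon))\le\Gamma'\le\Gamma$.

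By linear programming duality, (2) holds for the restricted problem with the maxima taken over the grids. On the nonnegative orthant, $\|\Delta\|_p$ is a concave function of a nondecreasing separable sum, and hence is submodular. By Proposition 1, each separation problem minimizes the submodular function
$$f(\Delta)=\beta\|\Delta\|_p-\mathcal Q(y,\xi^s+\Delta).$$

To handle irrational values, index the grid by integer vectors $k$. Compute an integer within one of $f(k)/\varepsilon'$ and subtract $4\sum_{i<j}k_ik_j$. The result has nonpositive mixed second differences, so it is submodular. Theorem 4 then gives $\min f$ within $O(\varepsilon'm^2K^2)$, in time polynomial in $\log(1/\varepsilon')$.

An optimal $\beta$ is at most the largest ratio of cost increase to distance on the grids, which is $2^{\mathrm{poly}(L,\log(1/\epsilon))}$. The objective in (2) is convex in $\beta$. Trisection with these accurate evaluations finds $\Gamma'$ within $\epsilon2^{-\mathrm{poly}(L)}$ after polynomially many steps. Rescaling $\epsilon$ and $\eta$ proves the theorem. □

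# 6 Summary

In this paper, we determined how far exact separation for the facility location model of Zhao and Guan extends across the $\ell_p$-norms. A decision can be evaluated in polynomial time for $p\in\{1,\infty\}$. For every other rational $p>1$, two uncertain demands and one sample already give NP-hard evaluation, $\Sigma_2^p$-hard optimization, and a superpolynomial lower bound on semidefinite representations of the cost over continuous opening levels. Under randomized SETH, the optimal accuracy exponent for evaluation is $1/2$, both for two uncertain demands and for arbitrarily many. The hardness of evaluation requires high precision, as Theorem 5 shows it must. The matching algorithm evaluates a given decision, and we make no claim about its practical speed.
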